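\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\para}[1]{\par\medskip\noindent{\bf #1}}

\title{Learning to Infer without Regularity:\\
How Many Refinements Make Mean Pooling Sufficient?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many neural inference rules see a dataset only through averages of features of
individual observations. Residual Recurrent Deep Sets (RRDS) revisit the data
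with features that depend on earlier averages, and one such refinement is known
to give efficient estimation in regular models. We determine what recurrence
achieves when no regularity is assumed. For every i.i.d.\ model of finite
Hellinger dimension $d$, an RRDS whose pooled dimension depends only on $d$ is
asymptotically sufficient, uniformly over the parameter, after $O(\log\log n)$
refinements. Its final state can therefore reproduce every estimator, test, and
selection rule, including in singular and discontinuous models. We prove
matching lower bounds for arbitrary encoders and decoders with polylogarithmic
pooled dimension and precision. With $R$ refinements, the best squared Hellinger
error for the hardest model of dimension $d$ is $n^{-1+\gamma^{R+1}+o(1)}$, and
sufficiency takes $(1+o(1))\log\log n/\log(1/\gamma)$ refinements. Here
$\gamma=(d+2)/(d+4)$ in general, and $\gamma=d/(d+2)$ for models with bounded
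likelihood ratios. Under a weak approximation condition, ReLU blocks of
polynomial size trained on polynomially many tasks attain nearly the Bayes risk
for any prior and any bounded Lipschitz loss.
\end{abstract}

\section{Introduction}

A statistical procedure can be learned from simulations. One draws parameters
from a prior, generates a dataset for each, and trains a network to map the
dataset to a decision. For i.i.d.\ observations, the usual network is a Deep Sets
model~\citep{zaheer2017,sainsbury2024}, which encodes each observation and passes
the average encoding to a decoder. Whatever this average omits is lost, however
large the decoder and however long the training. Under classical regularity
conditions, only exponential families have sufficient statistics of fixed
dimension~\citep{koopman1936}, so some loss is to be expected.

\citet{li2026} address this bottleneck with \emph{Residual Recurrent Deep Sets}
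(RRDS). After the first average, the network makes $R$ further passes over the
data, called refinements, with an encoder that depends on its current state. For
smooth identifiable models with nonsingular Fisher information and an invertible
moment map, they show that one refinement is enough for efficient estimation. The
network imitates a Fisher scoring step from a method-of-moments estimate. Their
guarantees for model and variable selection likewise follow classical information
criteria.

Learned rules are of most interest where no classical procedure is available to
imitate. In mixture models the Fisher information degenerates. In threshold and
endpoint models the likelihood is not differentiable. For a general simulator
there may be no useful local expansion at all. This raises two questions. Does
recurrence remove the pooling bottleneck for \emph{every} finite-dimensional
model and every decision problem? If it does, how many refinements are needed?

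We answer both questions. We assume only that the model has finite dimension $d$
in the Hellinger metric, in the spirit of \citet{lecam1973} and
\citet{birge1983}. Theorem~\ref{thm:suff} constructs an RRDS with pooled dimension
depending only on $d$ and with $O(\log\log n)$ refinements. From its final state,
one can generate a synthetic dataset whose law is close in total variation to that
of the real dataset, at every parameter value. Thus $O(\log\log n)$ adaptively
chosen sample means carry essentially all the information in the sample.

The construction contracts the estimation error at a doubly exponential rate, as
Newton's method does, but uses no derivatives. The following calculation explains
the rate. Suppose the true distribution is known up to Hellinger distance $r$ and
we wish to reach distance $s$. About $(r/s)^d$ pairwise tests would suffice. We
compress their statistics into a fixed number of averages by taking random linear
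combinations, which adds their variances. A normalized test statistic has signal
of order $s$. Its variance is bounded if likelihood ratios are bounded, and
otherwise can be of order $(r/s)^2$. Balancing signal and noise gives
\begin{equation}
ns^2\approx(nr^2)^{\gamma_D},\qquad \gamma_D=\frac{D}{D+2},\qquad
D=\begin{cases}d&\text{for bounded likelihood ratios,}\\
d+2&\text{in general.}\end{cases}
\label{eq:law}
\end{equation}
Theorem~\ref{thm:est} makes this calculation rigorous, with the same data reused
in every pass.

Theorem~\ref{thm:lower} shows that neither exponent in~\eqref{eq:law} can be
improved, for any $d>0$. This gives the worst-case rate for each number of
refinements, and the number of refinements needed for sufficiency together with
its leading constant. In particular, each refinement improves the polynomial rate,
and unbounded likelihood ratios cost exactly two dimensions.

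The lower bound for $D=d+2$ is the main technical step. A variance calculation
does not prove it, because an encoder may pack several statistics into the digits
of one number and a decoder may exploit their arithmetic. Moreover, in the hard
model the informative observations are singular with respect to the observations
that must hide them. We show that a sum with few bits can exploit this singularity
for only a few parameter values, and then remove the passes one at a time.

Finally, Theorem~\ref{thm:train} returns to meta learning. It realizes the
construction with ReLU blocks and bounds the risk of a network trained by
empirical risk minimization. Related work and the origins of the tools we use are
discussed in Appendix~\ref{app:related}.

\para{Notation.}
For distributions with densities $p$ and $q$, let
$H^2(P,Q)=\int(\sqrt p-\sqrt q)^2$ and $\TV(P,Q)=\frac12\int|p-q|$. We write
$P^n$ for the product law, $Pf=\int f\,dP$, $\mathbb P_nf=n^{-1}\sum_if(X_i)$, and
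$\|\cdot\|$ for the Euclidean norm. A set is $s$-separated if distinct points are
at Hellinger distance at least $s$. Throughout, $n\ge3$. Constants $c,C>0$ never
depend on $n$ or $R$ and may differ between occurrences.

\para{Organization of the paper.}
Section~\ref{sec:setup} describes the models and the architecture.
Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses
their scope. The appendices contain the related literature and all proofs.

\section{Recurrent Pooling in Finite-Dimensional Models}\label{sec:setup}

\subsection{Statistical models}

We observe $X^n=(X_1,\ldots,X_n)\sim P_\theta^n$, where
$\mathcal P=\{P_\theta:\theta\in\Theta\}$ is a family of distributions on a
standard Borel space $\mathcal X$. The parameter need not be identifiable, and the
distributions need not have a common support.

\begin{assumption}[Finite Hellinger dimension]\label{ass:dim}
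There are $A\ge1$ and $d>0$ such that, for all $0<s\le r$, every $s$-separated
subset of $\mathcal P$ with diameter at most $r$ has at most $A(r/s)^d$ elements.
\end{assumption}

\begin{assumption}[Bounded likelihood ratios]\label{ass:lr}
$P_\theta\le AP_{\theta'}$ for all $\theta,\theta'\in\Theta$.
\end{assumption}

Assumption~\ref{ass:lr} is optional and affects only the exponent. Every upper
bound below holds with $D=d+2$, and also with $D=d$ when
Assumption~\ref{ass:lr} is satisfied.

If $\Theta\subset\mathbb R^p$ is bounded and $H(P_\theta,P_{\theta'})$ is
comparable to $\|\theta-\theta'\|^a$, then Assumption~\ref{ass:dim} holds with
$d=p/a$. This covers regular models ($a=1$), densities with jumps ($a=1/2$), and
the usual cusp models~\citep{ibragimov1981}. The assumption is preserved under
finite unions, as needed for model selection. It also holds for singular analytic
models, with no condition on the Fisher information.

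\begin{proposition}[Analytic models]\label{prop:analytic}
Let $\Theta\subset\mathbb R^p$ be compact, and let the densities $p_\theta$ with
respect to a probability measure be uniformly bounded away from zero. Suppose
$p_\theta(x)$ has a bounded measurable extension to $O\times\mathcal X$ that is
holomorphic in $\theta$, where $O\subset\mathbb C^p$ is an open neighborhood of
$\Theta$. Then Assumptions~\ref{ass:dim} and~\ref{ass:lr} hold for some $A$ and $d$.
\end{proposition}

\subsection{Residual recurrent deep sets with finite precision}

An RRDS with $R$ refinements starts from $z^{(-1)}=0$ and makes $R+1$ passes,
\begin{equation}
y^{(r)}=\frac1n\sum_{i=1}^n\phi(X_i,z^{(r-1)}),\qquad
z^{(r)}=z^{(r-1)}+\rho(y^{(r)},z^{(r-1)}),\qquad r=0,\ldots,R.
\label{eq:rrds}
\end{equation}
Its output is a function of $z^{(R)}$. The case $R=0$ is Deep Sets.
\citet{li2026} give the first pass its own encoder and decoder. Our constructions
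share $(\phi,\rho)$ across all passes, while our lower bounds allow different
blocks in each pass.

To isolate the pooling bottleneck, we first allow $\phi$ and $\rho$ to be any
measurable maps, which may depend on $n$. The RRDS has \emph{width} $k$ and
\emph{precision} $b\ge1$ if $\phi$ takes values in $\{-2^b,\ldots,2^b\}^k$. Thus
$k$ is the pooled dimension, and the features are fixed-point numbers up to a
scale factor. Some limit on precision is needed, since one exact real sum can
encode an entire discrete sample. Any procedure with finitely many states that
picks an encoder from its state and updates the state from the resulting average
has the form~\eqref{eq:rrds}: label the states by integers, with initial state
zero.

\subsection{Sufficiency and meta training}

Following \citet{lecam1964}, we call a statistic $Z=Z(X^n)$
\emph{$\varepsilon$-sufficient} for $\mathcal P$ if there is a Markov kernel
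$\mathsf K$, not depending on $\theta$, such that
\[
\sup_{\theta\in\Theta}\TV\Bigl(\int\mathsf K(\cdot\mid Z(x^n))\,P_\theta^n(dx^n),\
P_\theta^n\Bigr)\le\varepsilon .
\]
Applying a decision rule to a draw from $\mathsf K(\cdot\mid Z)$ in place of $X^n$
changes its risk by at most $\varepsilon$. This holds at every $\theta$ and for
every loss with values in $[0,1]$.

In meta training, we fix a prior $\pi$, an action space $[0,1]^{d_A}$, and a loss
$\ell$. The risk of a rule $F$ is $\mathcal R(F)=\E\,\ell\{F(X^n),\theta\}$, where
$\theta\sim\pi$ and $X^n\sim P_\theta^n$. Let $\mathcal R^*$ be its infimum over
all measurable rules. Given $M$ independent simulated tasks $(\theta,X^n)$, a
trained network $\widehat F$ is any member of the network class whose empirical
risk is within $\varepsilon_{\rm opt}$ of the minimum.

\section{Theoretical Guarantees}\label{sec:theory}

\subsection{Estimation and sufficiency}

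Fix $\gamma\in(\gamma_D,1)$ and put
\begin{equation}
k=\Bigl\lceil\frac{12d}{(D+2)\gamma-D}\Bigr\rceil .
\label{eq:k}
\end{equation}
In the next two theorems, $C$ depends only on $A$, $d$, $\gamma$, and
$\varepsilon$.

\begin{theorem}[Estimation with $R$ refinements]\label{thm:est}
Under Assumption~\ref{ass:dim}, for every $\varepsilon\in(0,1)$, $n\ge3$, and
$R\ge0$, there is an RRDS of width $k$ and precision at most $C\log n$, with $R$
refinements, whose output $\widehat P\in\mathcal P$ satisfies
\[
\sup_{\theta\in\Theta}P_\theta^n\bigl\{H^2(\widehat P,P_\theta)>
Cn^{-1+\gamma^{R+1}}\bigr\}\le\varepsilon .
\]
\end{theorem}

The parametric rate is reached once $\gamma^{R+1}\log n\le1$. At that point only a
bounded number of distinguishable distributions remain, and a bounded number of
further passes records their likelihood ratios.

\begin{theorem}[Sufficiency at fixed width]\label{thm:suff}
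Under Assumption~\ref{ass:dim}, for every $\varepsilon\in(0,1)$ and $n\ge3$, there
is an RRDS of width $k$ and precision at most $C\log n$, with
\[
R\le\frac{\log\log n}{\log(1/\gamma)}+C,
\]
whose final state is $\varepsilon$-sufficient for $\mathcal P$.
\end{theorem}

The width depends on neither $n$ nor $\varepsilon$. Letting $\varepsilon\to0$
slowly therefore gives asymptotic sufficiency at fixed width with
$R=O(\log\log n)$. The same encoder and decoder serve all priors and losses. The
guarantee is uniform in $\theta$, so it includes singular points and sequences of
parameters that approach them.

\subsection{Lower bounds and the number of refinements}

For an RRDS of any width $k$ and precision $b$, put
$\Lambda=(R+1)k(b+\log n)$. Up to a constant, this is the total number of bits in
the pooled vectors.

\begin{theorem}[Both exponents are optimal]\label{thm:lower}
Let $d>0$ and $D\in\{d,d+2\}$. There are a model satisfying
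Assumption~\ref{ass:dim}, and also Assumption~\ref{ass:lr} if $D=d$, a prior $\pi$,
and a constant $C=C(d)$ with the following property. For every $n\ge3$, every RRDS
of finite precision, and every possibly randomized estimator $\widehat P$ based on
its states,
\[
\Pr\bigl\{H^2(\widehat P,P_\theta)\le n^{-1+\gamma_D^{R+1}}\Lambda^{-C}\bigr\}
\le\frac12,
\]
where $\theta\sim\pi$ and $X^n\sim P_\theta^n$.
\end{theorem}

The model does not depend on $n$ or $R$, and the blocks may be of any size. For
fixed $R$ and $\Lambda=n^{o(1)}$, Theorems~\ref{thm:est} and~\ref{thm:lower}
identify the worst-case exponent as $1-\gamma_D^{R+1}$. Reaching the parametric
rate with a fixed number of refinements forces $kb$ to grow as a power of $n$.

\begin{corollary}[Number of refinements]\label{cor:number}
Fix $\varepsilon\in(0,1/4]$ and $a\ge2$. Let $R_n(\mathcal P)$ be the least number
of refinements of an RRDS with width and precision at most $(\log n)^a$ whose
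final state is $\varepsilon$-sufficient for $\mathcal P$. Then
\[
\max_{\mathcal P}\ \limsup_{n\to\infty}\frac{R_n(\mathcal P)}{\log\log n}
=\begin{cases}
1\big/\log\frac{d+4}{d+2}&\text{over models satisfying~\ref{ass:dim}},\\[4pt]
1\big/\log\frac{d+2}{d}&\text{over models satisfying~\ref{ass:dim}
and~\ref{ass:lr}},
\end{cases}
\]
where $d$ is fixed and $A$ is arbitrary. For the models of
Theorem~\ref{thm:lower}, the ratio converges to the stated value.
\end{corollary}

\subsection{Guarantees for a trained network}

To realize the blocks by finite networks, we need the model to be resolved by a
grid of polynomial size. Let $P^{[m]}$ be the histogram of $P$ on the cubes of
side $1/m$.

\begin{assumption}[Histogram approximation]\label{ass:hist}
$\mathcal X=[0,1]^{d_X}$, and there is $\kappa>0$ such that
$H(P_\theta,P_\theta^{[m]})\le Am^{-\kappa}$ for all $\theta$ and all integers
$m\ge1$.
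\end{assumption}

Any $\kappa>0$ is allowed, so the densities may be discontinuous or unbounded.

\begin{theorem}[Meta learning without regularity]\label{thm:train}
Suppose Assumptions~\ref{ass:dim} and~\ref{ass:hist} hold, and fix
$\gamma\in(\gamma_D,1)$, $\varepsilon\in(0,1)$, and $c_\ell>0$. For every $n\ge3$
there is a class of RRDS networks with ReLU blocks, pooled dimension~\eqref{eq:k},
state dimension $1+d_A$, $R\le\log\log n/\log(1/\gamma)+C$ refinements, and
$W\le Cn^c$ parameters bounded by $Cn^c$, with the following property. For every
prior, every $[0,1]$-valued loss that is $n^{c_\ell}$-Lipschitz in the action, and
every $\delta\in(0,1)$, with probability at least $1-\delta$ over the training
tasks,
\[
\mathcal R(\widehat F)\le\mathcal R^*+\varepsilon
+C\sqrt{\frac{W(R+1)\log n+\log(2/\delta)}{M}}+\varepsilon_{\rm opt}.
\]
The exponent $c$ depends only on $d$, $\gamma$, $d_X$, and $\kappa$. The constant
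$C$ depends in addition on $A$, $\varepsilon$, $d_A$, and $c_\ell$.
\end{theorem}

The prior and the loss may depend on $n$. For example,
$\ell(a,\theta)=\min\{1,n|a-\theta|\}$ measures error on the natural scale of a
model with a jump. Polynomial network size alone could be obtained by pooling the
log likelihood at polynomially many parameter values. Theorem~\ref{thm:train}
shows that it is compatible with a fixed pooled dimension.

\section{Discussion}\label{sec:disc}

Recurrence removes the information bottleneck of mean pooling in every model of
finite Hellinger dimension. Regularity is what allows a single refinement to be
enough. Without it, the worst-case number is of order $\log\log n$, with a
constant determined by the dimension and by whether likelihood ratios are bounded.

The results have several limitations. The lower bounds are worst-case statements,
proved for models built for the purpose whose observations have infinitely many
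binary coordinates. Particular models can be easier, and a description of the
exponent of each individual model remains open. We have not optimized the
dependence of the constants on $d$ and $\varepsilon$, and the additive constant in
Theorem~\ref{thm:suff} can be large. As in \citet{li2026}, the guarantee for a
trained network is averaged over the prior and takes the optimization error as
given. We do not know whether gradient-based training finds the contraction
in~\eqref{eq:law}.

\clearpage
\appendix
\numberwithin{lemma}{section}
\numberwithin{proposition}{section}
\begin{center}{\Large\bfseries Supplementary Materials}\end{center}

\section{Related Literature}\label{app:related}

\para{Mean pooling in neural inference.}
The closest work is \citet{li2026}, which introduces RRDS and the meta learning
formulation used here. \citet{jiang2026} attain efficiency in regular models with
one pass and a growing pooled dimension. \citet{wehenkel2026} assume that an
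additive sufficient statistic of finite dimension exists. Our upper bounds need
neither regularity nor such a statistic, and they preserve the whole experiment.
For worst-case inputs, \citet{wagstaff2019} show that continuous Deep Sets need
latent dimension $n$ to be universal. \citet{bhatta2026} shows that stacked Deep
Sets of finite precision recover the input multiset at a cost nearly linear in its
size, and that this cost is necessary for some functions.

\para{Metric dimension and asymptotic sufficiency.}
Asymptotically sufficient two-stage estimators for regular models go back to
\citet{lecam1956}, and the device of rounding a preliminary estimate is also due
to Le~Cam. \citet{lecam1973} and \citet{birge1983} construct root-$n$ consistent
estimators from pairwise tests under dimension conditions. A direct implementation
of their tests uses either polynomial width or order $\log n$ passes, each halving
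the radius. The bounded test statistic we use appears in \citet{suresh2021} and is
related to the statistics of \citet{baraud2017}. Our choice of test pairs is a
well-separated pair decomposition~\citep{harpeled2006}. Random linear compression
with a H\"older loss follows \citet{hunt1999}, and random moments are the basis of
compressive learning~\citep{gribonval2021}. Finite generation of ideals is used
for singular models by \citet{watanabe2009} and for moment identifiability by
\citet{belkin2010}.

\para{Adaptive measurements and communication.}
Doubly exponential progress over $\log\log n$ rounds is known in adaptive sparse
recovery~\citep{indyk2011,price2013} and in selection from random-order
streams~\citep{guha2009}. Our lower bound for $D=d$ adapts arguments from
distributed estimation~\citep{braverman2016,han2018}. For $D=d+2$, the proof uses
the additive structure of pooling. \citet{gribelyuk2025} prove lower bounds for
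integer linear sketches by lattice methods when the input has a discrete Gaussian
component. Our argument for i.i.d.\ samples instead combines entropy increments of
random walks~\citep{kaimanovich1983}, dissociated sets of
characters~\citep{chang2002}, and round elimination~\citep{miltersen1998}.

\section{Proofs of the Main Results}\label{app:proofs}

\subsection{Overview}

The upper bounds reduce the model to a finite net and iterate
Lemma~\ref{lem:pass}. The general lower bound iterates Lemma~\ref{lem:elim}, whose
proof rests on Lemma~\ref{lem:span}. These three lemmas are proved in
Appendix~\ref{app:tech}. We use the standard inequalities $\TV\le H\le\sqrt2$ and
$H^2\le D_{\rm KL}\le\chi^2$, and the subadditivity of $H^2$ over products. The
Cauchy--Schwarz and Minkowski inequalities also give, for bounded $f$,
\begin{equation}
\begin{aligned}
|Pf-Qf|&\le H(P,Q)\{(Pf^2)^{1/2}+(Qf^2)^{1/2}\},\\
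(Pf^2)^{1/2}&\le(Qf^2)^{1/2}+\|f\|_\infty H(P,Q).
\end{aligned}
\label{eq:hell}
\end{equation}

\subsection{Proofs of Theorems~\ref{thm:est} and~\ref{thm:suff}}

For a finite family $\{P_u\}$, write $H(u,v)=H(P_u,P_v)$ and fix versions $p_u$ of
the densities with respect to a common measure. The families in this subsection
satisfy Assumption~\ref{ass:dim}, and also Assumption~\ref{ass:lr} if $D=d$.

\begin{lemma}[One pass]\label{lem:pass}
There is $C_0=C_0(A,d)$ with the following property. Let $\mathcal U$ be a family
of $U$ distributions with diameter at most $r$. Let $k\ge1$, $\alpha\in(0,1)$, and
$n^{-1/2}\le s\le r\le6$ satisfy
\begin{equation}
ns^2\ge C_0\,k\,(2U)^{4/k}\log(8U)\,\alpha^{-1}(r/s)^D .
\label{eq:pass}
\end{equation}
Then there are an encoder $\phi:\mathcal X\to\mathbb Z^k$ with entries bounded by
$C_0kn^{1+d/2}$ and a function $\widehat u\in\mathcal U$ of $\mathbb P_n\phi$ such
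that $P_u^n\{H(\widehat u,u)\ge s\}\le\alpha$ for all $u\in\mathcal U$. The encoder
depends on $x$ only through the values $p_u(x)$.
\end{lemma}

\begin{proposition}[Finite families]\label{prop:finite}
Let $\mathcal N$ be an $\varepsilon/\sqrt n$-separated family, and let $k$ be given
by~\eqref{eq:k}.

\textup{(a)} For each $R\ge0$, an RRDS of width $k$ with $R$ refinements has
$P_u^n\{H^2(\widehat u,u)>Cn^{-1+\gamma^{R+1}}\}\le\varepsilon$ for all
$u\in\mathcal N$.

\textup{(b)} An RRDS of width $k$ with $R\le\log\log n/\log(1/\gamma)+C$ and at
most $Cn^{2+d}$ states has a final state that is $5\varepsilon$-sufficient for
$\mathcal N$.

In both parts $2^b\le Cn^{2+d}$, and the encoder depends on $x$ only through the
values $p_u(x)$. The constant $C$ depends only on $A,d,\gamma,\varepsilon$.
\end{proposition}

\begin{proof}
We take densities with respect to the average $\bar P$ of the members of
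$\mathcal N$, in versions bounded by $|\mathcal N|\le Cn^{d/2}$.

\para{Step 1: Localization.}
Put $\eta=(D+2)\gamma-D>0$ and $t_j=(2n)^{\gamma^j/2}$, so that
$t_{j+1}=t_j^\gamma$. Let $t_*\ge2$ be a constant chosen below, and let
$\mathcal C_j$ be a maximal $t_j/\sqrt n$-separated subset of $\mathcal N$. The
state holds a counter $j$ and an estimate $\widehat u_j$, with $\widehat u_0$
arbitrary. If $t_j<t_*$, we keep $\widehat u_{j+1}=\widehat u_j$. Otherwise, round
$\widehat u_j$ to a center $c\in\mathcal C_j$ within distance $t_j/\sqrt n$, and
obtain $\widehat u_{j+1}$ from Lemma~\ref{lem:pass} with
\[
\mathcal U=\{v\in\mathcal N:H(v,c)\le2t_j/\sqrt n\},\quad r=\frac{4t_j}{\sqrt n},
\quad s=\frac{t_{j+1}}{\sqrt n},\quad\alpha=t_j^{-\eta/3}.
\]
Here $U\le A(4t_j/\varepsilon)^d$ and $4d/k\le\eta/3$. The right side
of~\eqref{eq:pass} is therefore at most
$Ct_j^{2\eta/3+D(1-\gamma)}\log(et_j)$, while the left side equals
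$t_j^{2\gamma}=t_j^{\eta+D(1-\gamma)}$. Thus~\eqref{eq:pass} holds if $t_*$ is
large enough.

Fix the true $u$. The center depends on the data, but if
$H(\widehat u_j,u)\le t_j/\sqrt n$, it is one of the at most $A4^d$ points of
$\mathcal C_j$ within distance $2t_j/\sqrt n$ of $u$. Apply the lemma to each of
these fixed centers. A union bound over them and over $j$ bounds the probability of
any failure by
\[
A4^d\sum_{j:\,t_j\ge t_*}t_j^{-\eta/3}\le
A4^d\sum_{i\ge0}t_*^{-\eta\gamma^{-i}/3},
\]
which is at most $\varepsilon$ for large $t_*$. Since
$H(\widehat u_0,u)\le\sqrt2=t_0/\sqrt n$, induction shows that, with probability at
least $1-\varepsilon$,
\begin{equation}
H(\widehat u_j,u)\le\max\{t_*,t_j\}/\sqrt n\qquad\text{for all }j.
\label{eq:loc}
\end{equation}
Taking $j=R+1$ proves~(a).

\para{Step 2: Recording likelihood ratios.}
Run Step~1 for $\lceil\log\log(2n)/\log(1/\gamma)\rceil$ passes, after which
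$t_j\le\sqrt e<t_*$. Let $\mathcal B$ be the set of members of $\mathcal N$ within
distance $t_*/\sqrt n$ of the resulting estimate. Every ball of radius
$2t_*/\sqrt n$ in $\mathcal N$ has at most $K=A(4t_*/\varepsilon)^d$ points.

Put $\widetilde P_v=(1-\varepsilon/n)P_v+(\varepsilon/n)\bar P$. Its density
$\widetilde p_v$ lies in $[\varepsilon/n,|\mathcal N|]$, and
$\TV(\widetilde P_v^n,P_v^n)\le\varepsilon$. Write
$f_v=\prod_i\widetilde p_v(X_i)$ and $\zeta=\varepsilon/(12K)$. For each pair
$(v,w)\in\mathcal B^2$, make one pass with the scalar encoder
$\lfloor(n/\zeta)\log(\widetilde p_v/\widetilde p_w)\rfloor$. This determines
$\log(f_v/f_w)$ up to an error of at most $\zeta$. Apply the logistic function to
this approximation, round down to a multiple of $\zeta$, and store the result. The
logistic function is $1/4$-Lipschitz. Hence, on each event $\{Z=z\}$ defined by the
final state $Z$, the set $\mathcal B=\mathcal B(z)$ is fixed and every ratio
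$f_v/(f_v+f_w)$ with $v,w\in\mathcal B(z)$ varies by at most $2\zeta$.

This step takes at most $K^2$ passes, and we add idle passes so that their number
is constant. It stores one of a bounded number of values. The bounds on $R$, $2^b$,
and the number of states follow.

\para{Step 3: Reconstruction.}
For each $z$ with $\bar P^n(Z=z)>0$, choose one dataset in $\{Z=z\}$, and let
$v(z)$ maximize $f_v$ over $\mathcal B(z)$ at that dataset. Define
$\mathsf K(\cdot\mid z)=\widetilde P_{v(z)}^n(\cdot\mid Z=z)$, and define
$\mathsf K$ arbitrarily for other $z$.

Let $u\in\mathcal B(z)$. On $\{Z=z\}$ we have
$f_u/(f_u+f_{v(z)})\le1/2+2\zeta\le2/3$. Since $x\mapsto x/(1-x)$ is
$9$-Lipschitz on $[0,2/3]$, the ratio $f_u/f_{v(z)}$ varies by at most $18\zeta$ on
this event. There, $\widetilde P_u^n$ has density $f_u/f_{v(z)}$ with respect to
$\widetilde P_{v(z)}^n$, while the density of
$\widetilde P_u^n(Z=z)\mathsf K(\cdot\mid z)$ is the conditional mean of that
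ratio. The $L^1$ distance between the two measures, summed over such $z$, is at
most
\[
18\zeta\sum_{z:\,u\in\mathcal B(z)}\widetilde P_{v(z)}^n(Z=z)\le18\zeta K\le
2\varepsilon,
\]
because every $v(z)$ in the sum is within $2t_*/\sqrt n$ of $u$. By~\eqref{eq:loc},
the remaining values of $z$ have probability at most $2\varepsilon$ under
$\widetilde P_u^n$. Thus $\mathsf K$ reconstructs $\widetilde P_u^n$ within
$3\varepsilon$ in total variation, and hence $P_u^n$ within $5\varepsilon$.
\end{proof}

\begin{proof}[Proofs of Theorems~\ref{thm:est} and~\ref{thm:suff}]
Let $\mathcal N$ be a maximal $\varepsilon/\sqrt n$-separated subset of
$\mathcal P$. For every $\theta$ there is $u\in\mathcal N$ with
$H(P_\theta,P_u)\le\varepsilon/\sqrt n$, so that
$\TV(P_\theta^n,P_u^n)\le\varepsilon$. Proposition~\ref{prop:finite}(a) gives
Theorem~\ref{thm:est} with $2\varepsilon$ in place of $\varepsilon$, and part~(b)
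gives Theorem~\ref{thm:suff} with $7\varepsilon$. Rescale $\varepsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

In this subsection, constants depend only on $d$. Write $\gamma=\gamma_D$,
$T=R+1$, and $q=2^{-2/d}$, and note that $\Lambda\ge\max\{2,T,\log n\}$. Let
$\Theta=\{0,1\}^{\mathbb N}$ carry the uniform prior. Finite binary strings are
called nodes, $|v|$ is the length of $v$, and $\theta|j$ is the prefix of $\theta$
of length $j$. An observation has one coordinate $x_v$ for each nonempty node.

\subsubsection{A common reduction}

Both models will satisfy, for constants $c_1,C_1>0$,
\begin{equation}
c_1q^j\le H^2(P_\theta,P_{\theta'})\le C_1q^j
\quad\text{if $\theta,\theta'$ share exactly $j$ initial digits.}
\label{eq:tree}
\end{equation}
A set of diameter at most $r$ then has a common prefix of a length $j$ with
$2^{-j/d}\le Cr$. The points of an $s$-separated set have distinct prefixes of a
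length $j'$ with $2^{-j'/d}\ge cs$. This gives Assumption~\ref{ass:dim}.
Moreover, all $\theta$ with $H^2(\widehat P,P_\theta)<c_1q^{j+1}/4$ share $j+2$
digits. If $\widehat P$ is conditionally independent of $\theta$ given $\theta|j$,
this inequality therefore has probability at most $1/4$.

For a constant $c_0>0$ chosen below, define $j_0=0$ and $n_t=nq^{j_t}$, where $j_t$
is the smallest integer $j_t\ge j_{t-1}$ such that
\begin{equation}
n_t\le n_{t-1}^{\gamma}\Lambda^{-c_0}.
\label{eq:schedule}
\end{equation}
Either $n_t=n_{t-1}$ or $n_t>q\Lambda^{-c_0}n_{t-1}^\gamma$, so induction gives
$n_t\ge n^{\gamma^t}(q\Lambda^{-c_0})^{1/(1-\gamma)}$. Since $\Lambda\ge2$, there
is $C$ with $c_1q^{j_t+1}/4>n^{-1+\gamma^T}\Lambda^{-C}$ for all $t\le T$. It thus
suffices to prove the following statement.

\begin{quote}
$(\ast)$ For some $\tau\le T$, the law of $(\theta,\widehat P)$ is within $1/4$ in
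total variation of a law under which $\theta$ is uniform and $\widehat P$ is
conditionally independent of $\theta$ given $\theta|j_\tau$.
\end{quote}

\subsubsection{General models: $D=d+2$}

\para{The model.}
Under a reference law $Q$, let the coordinates $x_v\in\{0,1\}$ be independent with
$Q(x_v=0)=\beta_{|v|}$, where $\beta_j=(1-q)/(2j^2)$. Then
$\prod_j(1-\beta_j)\ge1-\pi^2/12>1/6$. Define the \emph{depth}
$\lambda_\theta(x)\in\{0,1,\ldots,\infty\}$ as the number of initial ones in the
sequence $x_{\theta|1},x_{\theta|2},\ldots$, and put
\[
P_\theta=\sum_{l\ge0}(1-q)q^l\,Q(\cdot\mid\lambda_\theta=l),\qquad
P_{\theta,j}=P_\theta(\cdot\mid\lambda_\theta\ge j),\qquad
Q_{\theta|j}=Q(\cdot\mid\lambda_\theta\ge j).
\]
The event $\{\lambda_\theta<j\}$ and the restriction of $P_\theta$ to it depend
only on $\theta|j$. Therefore, if $\theta,\theta'$ share exactly $j$ digits,
$H^2(P_\theta,P_{\theta'})=q^jH^2(P_{\theta,j},P_{\theta',j})$. The coordinate
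$x_{\theta|(j+1)}$ vanishes with probability $1-q$ under $P_{\theta,j}$, and with
probability $\beta_{j+1}\le(1-q)/2$ under $P_{\theta',j}$. This
proves~\eqref{eq:tree}. Since
$\beta_{l+1}/6\le Q_{\theta|j}(\lambda_\theta=l)\le\beta_{l+1}$, we also have
\begin{equation}
q^{l-j}\le\frac{dP_{\theta,j}}{dQ_{\theta|j}}\le12(l+1)^2q^{l-j}
\qquad\text{on }\{\lambda_\theta=l\},\quad j\le l<\infty,
\label{eq:density}
\end{equation}
and this density vanishes on $\{\lambda_\theta=\infty\}$.

\para{Summation protocols.}
Put $B=4\Lambda$. A \emph{$t$-pass protocol} uses fixed finite abelian groups
$G_1,\ldots,G_t$ with $\prod_i|G_i|\le2^B$. In pass $i$ it chooses a measurable map
$\mathcal X\to G_i$ and receives the sum of this map over the sample. Its choices
and its output may depend on side information, earlier sums, and independent
randomness. An RRDS is a $T$-pass protocol, since each coordinate of $ny^{(r)}$ is
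determined by its residue modulo $2n2^b+1$.

In \emph{experiment $\mathcal E_j$}, the parameter $\theta$ is uniform,
$N\sim\mathrm{Bin}(n,q^j)$ is independent of $\theta$, and the sample consists of
$N$ independent draws from $P_{\theta,j}$. The side information is
$(\theta|j,N)$. The original problem is $\mathcal E_0$.

\begin{lemma}[Removing one pass]\label{lem:elim}
There is $c_0=c_0(d)$ with the following property. Suppose $nq^j>1/8$, and let
$j'\ge j$ be the smallest integer with $nq^{j'}\le(nq^j)^\gamma\Lambda^{-c_0}$.
For every $t$-pass protocol in $\mathcal E_j$ with $t\ge1$, there is a
$(t-1)$-pass protocol in $\mathcal E_{j'}$ such that the two joint laws of $\theta$
and the output are within $1/(8\Lambda)$ in total variation.
\end{lemma}

Let $\tau$ be the first $t$ with $n_t\le1/8$, or $T$ if that is smaller. Apply the
lemma $\tau$ times along~\eqref{eq:schedule}, at a total cost of at most
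$T/(8\Lambda)\le1/8$. If $\tau=T$, the resulting protocol makes no passes, so its
output depends on $\theta$ only through $\theta|j_\tau$. If $\tau<T$, the sample in
$\mathcal E_{j_\tau}$ is nonempty with probability at most $n_\tau\le1/8$, and
running the protocol with $N=0$ costs at most another $1/8$. This proves $(\ast)$.

\subsubsection{Bounded likelihood ratios: $D=d$}

\para{The model.}
Now let $Q$ make the coordinates $x_v\in\{-1,1\}$ independent and uniform, and let
\[
p_\theta(x)=\frac{dP_\theta}{dQ}(x)
=1+\frac{1-\sqrt q}{2}\sum_{l\ge1}q^{l/2}x_{\theta|l}.
\]
Let $P_\theta^{(j)}$ have the density $p_\theta^{(j)}$ obtained by keeping only the
terms $l\le j$. All these densities lie in $[1/2,3/2]$. Thus
Assumption~\ref{ass:lr} holds, and $H$ is comparable to the $L^2(Q)$ distance,
which gives~\eqref{eq:tree}. For an event $S$ with $Q(S)>0$, we use the level-one
inequality
\begin{equation}
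\sum_vQ(x_v\mid S)^2\le2\log\{1/Q(S)\},
\label{eq:level}
\end{equation}
where $Q(f\mid S)$ is a conditional mean. To see it, let $m_v=Q(x_v\mid S)$ and
$f=\sum m_vx_v$, summed over any finite set of nodes. Jensen's inequality gives
$\exp(\sum m_v^2)\le Q(e^f\mid S)\le\exp(\sum m_v^2/2)/Q(S)$.

\para{A hybrid process.}
Reveal all $n$ encoder outputs in every pass, and call them messages. Each takes at
most $e^{B_1}$ values, where $B_1=k\log(2^{b+1}+1)$ and $TB_1\le4\Lambda$. The
messages before pass $t$ determine the encoder of pass $t$. For each observation
$i$, they also determine the set $S_i$ of points $x$ that would have produced its
messages. Given these messages and $\theta$, the observations are independent with
laws $P_\theta(\cdot\mid S_i)$.

In the \emph{hybrid} process, the messages of pass $t$ are instead generated
independently from $P_\theta^{(j_t)}(\cdot\mid S_i)$. The hybrid messages up to pass
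$t$ depend on $\theta$ only through $\theta|j_t$. By coupling the two processes pass
by pass, their total variation distance is at most $\sum_te_t$. Here $e_t$ is the
total variation distance between the two conditional laws of the messages of pass
$t$, averaged over $\theta$ and the hybrid past.

\para{The error of one pass.}
Fix $i$, and write $S=S_i$, $P'=P_\theta^{(j_t)}$, and
$g=p_\theta-p_\theta^{(j_t)}$. The new message partitions $S$ into sets $S'$. Put
$\xi(S')=P_\theta(S')/P'(S')-1$, so that $|\xi(S')|\le2|Q(g\mid S')|$. The
likelihood ratio of the two message laws is $\{1+\xi(S')\}/\{1+\xi(S)\}$, where
$\xi(S)\ge-2/3$ is the mean of $\xi(S')$ under $P'(\cdot\mid S)$. Since
$P'(S'\mid S)\le3Q(S'\mid S)$, their $\chi^2$ divergence is at most
\[
9\sum_{S'}P'(S'\mid S)\,\xi(S')^2\le108\sum_{S'}Q(S'\mid S)\,Q(g\mid S')^2 .
\]
Given the hybrid past and $\theta|j_{t-1}$, the node $\theta|l$ is uniform over
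$2^{l-j_{t-1}}$ values. By~\eqref{eq:level} and Minkowski's inequality, the
conditional mean of $Q(g\mid S')^2$ is at most
$Cq^{j_t}2^{j_{t-1}-j_t}\log\{1/Q(S')\}$. Next,
\[
\sum_{S'}Q(S'\mid S)\log\frac1{Q(S')}\le\log\frac1{Q(S)}+B_1 .
\]
Each earlier hybrid pass increased the expectation of $\log\{1/Q(S_i)\}$ by at most
$3B_1$, again because $P'(S'\mid S)\le3Q(S'\mid S)$. Summing over the $n$
observations and using~\eqref{eq:schedule} with $\gamma=d/(d+2)$, we obtain
\[
e_t^2\le C\Lambda\,nq^{j_t}2^{j_{t-1}-j_t}
=C\Lambda\,(n_t/n_{t-1}^\gamma)^{(d+2)/2}\le C\Lambda^{1-c_0}.
\]
For large $c_0$ this gives $e_t\le1/(4\Lambda)$, so $(\ast)$ holds with $\tau=T$.
This completes the proof of Theorem~\ref{thm:lower}.\qed

\subsection{Proof of Corollary~\ref{cor:number}}

Theorem~\ref{thm:suff} gives
$\limsup_nR_n(\mathcal P)/\log\log n\le1/\log(1/\gamma)$ for every
$\gamma\in(\gamma_D,1)$, and hence for $\gamma=\gamma_D$. Now take the model of
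Theorem~\ref{thm:lower} and an RRDS attaining $R=R_n(\mathcal P)$. By the upper
bound, $\Lambda$ is at most a power of $\log n$. Theorem~\ref{thm:est}, with
sufficiently many refinements, gives an estimator with
$H^2(\widehat P,P_\theta)\le C/n$ with probability at least $7/8$. Applied to the
reconstructed dataset, it becomes a randomized function of the final state that
has this accuracy with probability at least $5/8$. Theorem~\ref{thm:lower} then
forces $\gamma_D^{R+1}\log n\le C\log\Lambda\le C\log\log n$. Taking logarithms
gives $R\ge(1-o(1))\log\log n/\log(1/\gamma_D)$.\qed

\subsection{Proof of Theorem~\ref{thm:train}}

\para{Step 1: Reduction to finite tables.}
Let $\mathcal N$ be a maximal $\varepsilon/\sqrt n$-separated subset of
$\mathcal P$, and put $m=\lceil(4A\sqrt n/\varepsilon)^{1/\kappa}\rceil$. For
$u,v\in\mathcal N$, data processing and the triangle inequality give
$H(u,v)/2\le H(P_u^{[m]},P_v^{[m]})\le H(u,v)$. The histograms are therefore
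$\varepsilon/(2\sqrt n)$-separated and satisfy Assumption~\ref{ass:dim} with
constant $2^dA$. They also inherit Assumption~\ref{ass:lr}.
Proposition~\ref{prop:finite}(b) gives an RRDS for this family whose encoder is
constant on the cubes. Each $P_\theta^n$ is within $2\varepsilon$ in total
variation of some $(P_u^{[m]})^n$, so the final state is $7\varepsilon$-sufficient
for $\mathcal P$. For each final state, choose an action that minimizes the
conditional expected loss. This is at least as good as any randomized rule based
on the state, so its risk is at most $\mathcal R^*+7\varepsilon$.

\para{Step 2: ReLU blocks.}
Let $\sigma(t)=\max\{t,0\}$ and $\zeta=\varepsilon/(nmd_X)$. The function
\[
x\longmapsto\sum_{i=1}^{m-1}\Bigl\{\sigma\Bigl(\frac{x-i/m}{\zeta}\Bigr)
-\sigma\Bigl(\frac{x-i/m}{\zeta}-1\Bigr)\Bigr\}
\]
returns the index of the interval containing $x$, except on a fraction $m\zeta$ of
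each interval. Applied to each coordinate, it identifies the cubes of all $n$
observations with probability at least $1-\varepsilon$ under any histogram law, and
at least $1-3\varepsilon$ under $P_\theta^n$.

A function on $N$ consecutive integers is interpolated exactly by $N$ ReLU units. A
box of integer vectors is mapped to consecutive integers by an affine map. The
encoder is a table indexed by the cube and the state. The decoder is a table
indexed by the state and by $ny^{(r)}$, which has at most $(2n2^b+1)^k$ values.
Both are thus ReLU networks of bounded depth, with size and coefficients at most
$Cn^c$. Append $d_A$ state coordinates, to which the decoder adds the chosen action
in the last pass and zero earlier. The output clips these coordinates to $[0,1]$.
This network has risk at most $\mathcal R^*+10\varepsilon$. Its architecture does
not depend on the prior or the loss.

\para{Step 3: Generalization.}
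Consider all networks of this architecture with parameters in
$[-\Gamma,\Gamma]^W$, where $\Gamma=Cn^c$. As in \citet[Appendix~E]{li2026}, we
unroll the network into $O(R+1)$ layers and residual additions. Let $a_l\ge1$ bound
the activations in layer $l$, and let $e_l$ bound their change when each parameter
moves by at most $e$. Then $a_{l+1}\le2W\Gamma a_l$ and
$e_{l+1}\le2W(\Gamma e_l+a_le)$, and averaging increases neither bound. The loss is
therefore $n^{C(R+1)}$-Lipschitz in the parameters, and the class of losses has a
uniform $\varepsilon$-net of log-cardinality at most $CW(R+1)\log n$. By
Hoeffding's inequality and a union bound, with probability at least $1-\delta$, the
empirical and population risks differ by at most
\[
2\varepsilon+C\sqrt{\{W(R+1)\log n+\log(2/\delta)\}/M}
\]
throughout the class. Compare $\widehat F$ with the network of Step~2 and rescale
$\varepsilon$.\qed

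\subsection{Proof of Proposition~\ref{prop:analytic}}

We use two facts from \citet[Chapter~II]{gunning1965}. First, the ring of
holomorphic germs at a point is Noetherian. Second, if $f_1,\ldots,f_m$ are
holomorphic on a neighborhood $V$ of the point, there are a smaller neighborhood
and a constant $C$ with the following property. Every bounded holomorphic $f$ on
$V$ whose germ lies in the ideal generated by the $f_i$ can be written on the
smaller neighborhood as $\sum_ih_if_i$ with $|h_i|\le C\sup_V|f|$.

Let $\nu$ be the dominating measure. For real $g$ in the unit ball of $L^2(\nu)$,
the functions $f_g(\theta,\theta')=\int g(p_\theta-p_{\theta'})\,d\nu$ are
holomorphic and uniformly bounded on $O\times O$. At any point of
$\Theta\times\Theta$, finitely many of them generate the ideal generated by all of
them. Near this point we therefore have $\sup_g|f_g|\le C\sum_i|f_{g_i}|$. By
compactness, there is one finite collection $g_1,\ldots,g_m$ with
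\[
\max_i|f_{g_i}(\theta,\theta')|\le\|p_\theta-p_{\theta'}\|_{L^2(\nu)}
\le C\sum_i|f_{g_i}(\theta,\theta')|\qquad(\theta,\theta'\in\Theta).
\]
The densities are bounded above and below, so Assumption~\ref{ass:lr} holds and $H$
is comparable to the $L^2(\nu)$ distance. Thus
$P_\theta\mapsto(P_\theta g_i)_{i\le m}$ is a bi-Lipschitz embedding into
$\mathbb R^m$, and Assumption~\ref{ass:dim} holds with $d=m$.\qed

\section{Proofs of the Technical Lemmas}\label{app:tech}

\subsection{One pass (Lemma~\ref{lem:pass})}

\begin{proof}
Constants in this proof depend only on $A$ and $d$.

\para{Step 1: Test statistics.}
For each $\sigma\in\{s,2s,4s,\ldots\}$ with $\sigma\le r$, let $\mathcal U_\sigma$
be a maximal $\sigma/32$-separated subset of $\mathcal U$. For
$a,a'\in\mathcal U_\sigma$ with $\sigma/2\le H(a,a')\le3\sigma$, put
\[
\psi_{aa'}=\frac1{H(a,a')}\,\frac{p_a-p_{a'}}{p_a+p_{a'}},
\]
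with $0/0=0$. Let $\psi$ be the vector of all these functions, over all $\sigma$.
There are at most $A(32r/\sigma)^d$ choices of $a$, and at most $A\,192^d$ choices
of $a'$ for each. Hence $\psi$ has $J\le C(r/s)^d$ coordinates.

The integral $\int(p_a-p_{a'})^2/(p_a+p_{a'})$ lies between $H^2(a,a')$ and
$2H^2(a,a')$. Thus
\[
|\psi_{aa'}|\le2/\sigma,\qquad(P_a+P_{a'})\psi_{aa'}^2\le2,\qquad
(P_a-P_{a'})\psi_{aa'}\ge H(a,a').
\]
By~\eqref{eq:hell}, $(P_u\psi_{aa'}^2)^{1/2}\le\sqrt2+2H(u,a)/\sigma\le4r/s$ for
every $u\in\mathcal U$. Under Assumption~\ref{ass:lr}, we have
$P_u\psi_{aa'}^2\le2A$ instead. In either case,
\begin{equation}
P_u\|\psi\|^2\le C(r/s)^D\qquad(u\in\mathcal U).
\label{eq:noise}
\end{equation}
If $H(u,v)\ge s$, choose $\sigma$ with $\sigma\le H(u,v)<2\sigma$, and choose
$a,a'\in\mathcal U_\sigma$ within $\sigma/32$ of $u,v$, respectively. Then
$15\sigma/16\le H(a,a')\le3\sigma$. By~\eqref{eq:hell}, both
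$|(P_u-P_a)\psi_{aa'}|$ and $|(P_v-P_{a'})\psi_{aa'}|$ are at most $3\sigma/32$.
Therefore
\begin{equation}
\|(P_u-P_v)\psi\|\ge3\sigma/4\ge s/2\qquad\text{whenever }H(u,v)\ge s.
\label{eq:signal}
\end{equation}

\para{Step 2: Random compression.}
Let $G$ be a $k\times J$ matrix of independent standard normal variables, and put
$\tau=(2U)^{-2/k}$. For a fixed vector $w\ne0$, the event $\|Gw\|<\tau\|w\|$ has
probability at most $\tau^k=(2U)^{-2}$. For fixed $u$, the variable
$P_u\|G\psi\|^2$ is a nonnegative combination of $\chi_1^2$ variables with total
weight $m_u=kP_u\|\psi\|^2$. When $m_u>0$, Jensen's inequality gives
$\E\exp\{P_u\|G\psi\|^2/(4m_u)\}\le\sqrt2$. By Markov's inequality and union
bounds, each of the following three properties fails with probability at most
$1/4$:
\begin{gather*}
\|(P_u-P_v)G\psi\|\ge\tau\|(P_u-P_v)\psi\|\quad\text{for all }u,v,\\
P_u\|G\psi\|^2\le4m_u\log(8U)\quad\text{for all }u,\qquad
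\|G\|_{\rm F}^2\le4kJ.
\end{gather*}
Fix a matrix with all three properties.

\para{Step 3: Matching moments.}
Take $\phi=\lfloor\sqrt{nk}\,G\psi\rfloor$, coordinatewise. Its entries are bounded
by $1+4k\sqrt nJ/s\le Ckn^{1+d/2}$, and $y=\mathbb P_n\phi/\sqrt{nk}$ is within
$n^{-1/2}$ of $\mathbb P_nG\psi$. Let $\widehat u$ minimize $\|y-P_vG\psi\|$ over
$v\in\mathcal U$. By~\eqref{eq:noise} and Chebyshev's inequality, with
$P_u^n$-probability at least $1-\alpha$,
\[
\|(P_u-P_{\widehat u})G\psi\|\le2\|y-P_uG\psi\|
\le C\Bigl\{\frac{k\log(8U)(r/s)^D}{n\alpha}\Bigr\}^{1/2}.
\]
For large $C_0$, condition~\eqref{eq:pass} makes the right side less than
$\tau s/2$. By~\eqref{eq:signal} and the first property of $G$, this implies
$H(\widehat u,u)<s$.
\end{proof}

\subsection{Removing one pass (Lemma~\ref{lem:elim})}

Observations of small depth must hide those of large depth, although the two lie in
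disjoint sets. The next lemma shows that, for a map into a small group, few members
of a family of independent events can miss most of the variation of any character.

\begin{lemma}[Most events see every character]\label{lem:span}
Let $g$ be a random element of a finite abelian group of order at most $2^B$. On
the same probability space, let $(E_w)$ be independent events of probability $p>0$,
which may depend on $g$ in any way. For a character $\chi$, put
\[
V(\chi)=\E|1-\chi(g)|^2,\qquad V_w(\chi)=\E\bigl[|1-\chi(g)|^2\mathbf 1_{E_w}\bigr].
\]
Let $h\ge1$ be an integer and $m=\lceil2Bh/p\rceil$. Then, with fewer than $m$
exceptions, each $w$ satisfies
\begin{equation}
V(\chi)\le2m^2V_w(\chi)+2^{3-h}\qquad\text{for all }\chi.
\label{eq:good}
\end{equation}
\end{lemma}

\begin{proof}
Suppose that distinct $w_1,\ldots,w_m$ violate~\eqref{eq:good} with characters
$\chi_1,\ldots,\chi_m$, ordered so that $V(\chi_1)\le\cdots\le V(\chi_m)$. Say that
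$S\subseteq\{1,\ldots,m\}$ \emph{spans} $i$ if
$\chi_i=\prod_{l\in S,\,l<i}\chi_l^{e_l}$ for some $e_l\in\{-1,0,1\}$. Consider the
elements of $S$ that $S$ does not span. Distinct subsets of them have distinct
products of characters, since otherwise the largest index in the symmetric
difference would be spanned. There are at most $2^B$ characters, so there are at
most $B$ such elements.

Let $S$ contain each index independently with probability $p/h$. Whether $S$ spans
$i$ is independent of whether $i\in S$. Hence
$(p/h)\sum_i\Pr(S\text{ does not span }i)\le B$, and some index $i$ is spanned with
probability at least $1/2$. The set $S^*=\{l:E_{w_l}\text{ occurs}\}$ can be coupled
to contain the union of $h$ independent copies of $S$. It therefore spans this $i$
with probability at least $1-2^{-h}$. On that event,
$|1-\chi_i(g)|\le\sum_{l<i}|1-\chi_l(g)|\mathbf 1_{E_{w_l}}$. By the
Cauchy--Schwarz inequality and the assumed violations,
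\[
V(\chi_i)\le m\sum_{l<i}V_{w_l}(\chi_l)+2^{2-h}
\le m\sum_{l<i}\frac{V(\chi_l)}{2m^2}+2^{2-h}\le\frac{V(\chi_i)}2+2^{2-h}.
\]
Thus $V(\chi_i)\le2^{3-h}$, so $\chi_i$ does not violate~\eqref{eq:good}. This is a
contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:elim}]
Let $c\ge1$ be a large constant, fixed at the end, and put
\[
c_0=(2+4/d)c,\qquad a=\lceil c\log_2\Lambda\rceil,\qquad
h=\lceil\log_2(n^2\Lambda^c)\rceil,\qquad s=j'-j.
\]
Since $nq^j>1/8$ and $q^{2s}2^{-s}=q^{s/(1-\gamma)}$, the definition of $j'$ gives
\begin{equation}
q^s\le8\Lambda^{-c_0},\qquad nq^j\,q^{2s}2^{-s}\le\Lambda^{-c_0}.
\label{eq:small}
\end{equation}
As $q^a\ge(2\Lambda^c)^{-2/d}$, we have $s\ge a$ for large $c$. By minimality of
$j'$, $nq^{j'}\ge q\Lambda^{-c_0}/8$, so $j'\le Cc\Lambda$. Below, $\Pi$ denotes
quantities bounded by $(c\Lambda)^C$, where $C$ depends only on $d$ and may change
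between occurrences.

Write $v=\theta|j$, $w=\theta|(j+a)$, and $u=\theta|j'$. Split the sample in
$\mathcal E_j$ into the observations $\Xi$ of depth at least $j'$ and the remaining
observations $\Upsilon$. Let $N_2=|\Xi|$, and let $N_1$ count the observations of
depth less than $j+a$. The counts $(N,N_1,N_2)$ are independent of $\theta$. Given
$(\theta,N,N_2)$, the two parts are independent, $\Xi$ is an i.i.d.\ sample from
$P_{\theta,j'}$, and the law of $\Upsilon$ depends only on $(u,N,N_2)$. In
particular, $(\theta,N_2,\Xi)$ is distributed as in $\mathcal E_{j'}$.

Condition on the protocol's own randomness. Let $\Phi:\mathcal X\to G_1$ be its
first map, which depends on $(v,N)$, and write $\Phi(\Xi)$ for the sum over $\Xi$.
The first pass returns $Y=\Phi(\Upsilon)+\Phi(\Xi)$. Let
$Y'=\Phi(\Upsilon')+\Phi(\Xi')$, where $\Upsilon'$ is a fresh copy of $\Upsilon$
and $\Xi'$ consists of $N_2$ fresh draws from $Q_u$. The conditional law of $Y'$
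depends only on $(u,N,N_2)$. Put
\[
e=\E\,\TV\bigl\{\mathcal L(Y\mid\theta,N,N_2,\Xi),\ \mathcal L(Y'\mid u,N,N_2)\bigr\},
\]
where $\mathcal L$ denotes a conditional law. Step~1 builds a protocol with error at
most $e$, and Steps~2--5 show that $e\le1/(8\Lambda)$.

\para{Step 1: The simulation.}
The new protocol knows $(u,N_2)$ and can sum over $\Xi$. It draws $N$ from its
conditional law given $N_2$, and then draws $Y'$. If $t=1$, it applies the old
output map to $Y'$. If $t\ge2$, let $\Phi_2$ be the second map that the old protocol
would choose after receiving $Y'$. The new protocol obtains both $\Phi(\Xi)$ and
$\Phi_2(\Xi)$ in one pass, using the group $G_1\times G_2$. It then draws $\Upsilon$
from its law conditional on $\Phi(\Upsilon)=Y'-\Phi(\Xi)$, or arbitrarily if this
event is null. From here on it runs the old protocol, computing the sums over
$\Upsilon$ itself. It uses $t-1$ passes, and the product of the group orders is
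unchanged.

In the true experiment, the law of $\Upsilon$ given $(\theta,N,N_2,\Xi,Y)$ is
exactly its law conditional on $\Phi(\Upsilon)=Y-\Phi(\Xi)$. The two outputs thus
arise by applying the same kernel to $(\theta,N,N_2,\Xi,Y)$ and to
$(\theta,N,N_2,\Xi,Y')$. The total variation distance between these two vectors is
$e$.

\para{Step 2: Entropy of the shallow observations.}
Given $(\theta,N,N_1,N_2)$, the $N_1$ observations of depth less than $j+a$ are
i.i.d.\ from $P_w^\circ=P_{\theta,j}(\cdot\mid\lambda_\theta<j+a)$, which depends
only on $w$. Since $x_w=0$ implies $\lambda_\theta(x)<j+a$, the lower bound
in~\eqref{eq:density} gives
\begin{equation}
P_w^\circ\ge q^a\,Q_v(\cdot\cap\{x_w=0\}).
\label{eq:dominate}
\end{equation}
Let $\nu_l$ be the law of the sum of $\Phi$ over $l$ draws from $P_w^\circ$. Its
Shannon entropy lies in $[0,B]$, so there is $l\in\{0,\ldots,N_1\}$ for which the
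entropy of $\nu_{l+1}$ exceeds that of $\nu_l$ by at most $B/(N_1+1)$. Put
$\nu=\nu_l$, and let $\nu^g$ be its translate by $g\in G_1$. Translation preserves
entropy, so this increment equals $\E D_{\rm KL}(\nu^{\Phi(X)}\|\nu_{l+1})$ with
$X\sim P_w^\circ$. Because $H$ is a Hilbert space distance, independent
$X,X'\sim P_w^\circ$ satisfy
\begin{equation}
\E H^2(\nu^{\Phi(X)},\nu^{\Phi(X')})\le2\,\E H^2(\nu^{\Phi(X)},\nu_{l+1})
\le\frac{2B}{N_1+1}.
\label{eq:entropy}
\end{equation}
Conditionally on $N_1$, the sum $\Phi(\Upsilon)$ has an independent summand with law
$\nu$. Convexity of total variation and data processing give
\begin{equation}
e\le\E\,\TV(\nu^{\Phi(\Xi)},\nu^{\Phi(\Xi')}).
\label{eq:e}
\end{equation}

\para{Step 3: Passing to characters.}
The squared moduli of the Fourier coefficients of $\sqrt\nu$ form a probability
distribution $\mu$ on the characters of $G_1$. Parseval's identity gives
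\begin{equation}
H^2(\nu^g,\nu^{g'})=\sum_\chi\mu(\chi)\,|\chi(g)-\chi(g')|^2 .
\label{eq:parseval}
\end{equation}
Note that $\mu$ depends on $\theta$ only through $w$.

Given $(v,N)$, apply Lemma~\ref{lem:span} with $g=\Phi(X)-\Phi(X')$ for independent
$X,X'\sim Q_v$. The events are $E_w=\{X_w=X'_w=0\}$, indexed by the $2^a$ possible
values of $w$, and $p=\beta_{j+a}^2$. Then $m\le\Pi$ and
$V(\chi)=2\Var_{Q_v}(\chi\circ\Phi)$. Call $w$ \emph{good} if it
satisfies~\eqref{eq:good}. Since $w$ is uniform, it fails to be good with
probability at most $m2^{-a}\le\Pi\Lambda^{-c}$. By \eqref{eq:dominate},
\eqref{eq:entropy}, and~\eqref{eq:parseval}, we have
$\sum_\chi\mu(\chi)V_w(\chi)\le2Bq^{-2a}/(N_1+1)$. For good $w$ it follows that
\begin{equation}
\sum_\chi\mu(\chi)V(\chi)\le\frac{\Pi q^{-2a}}{N_1+1}+2^{3-h}.
\label{eq:V}
\end{equation}

\para{Step 4: Cancellation among the deep observations.}
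Fix $\chi$, and put $f=\chi\circ\Phi$, $z_1=P_{\theta,j'}f$, and $z_2=Q_uf$. Write
$z_1\overline{z_2}=\varrho\exp(i\vartheta)$ with $\varrho\in[0,1]$. We use
$1-\varrho^{N_2}\le N_2(1-\varrho)$ and
$1-\cos N_2\vartheta\le N_2^2(1-\cos\vartheta)$, together with
$1-\varrho\le(1-|z_1|^2)+(1-|z_2|^2)$ and
$2\varrho(1-\cos\vartheta)\le|z_1-z_2|^2$. Averaging over $\Xi$ and $\Xi'$ gives
\begin{equation}
\begin{aligned}
\E\bigl|\chi\{\Phi(\Xi)\}-\chi\{\Phi(\Xi')\}\bigr|^2
&=2(1-\varrho^{N_2}\cos N_2\vartheta)\\
&\le2N_2\bigl\{\Var_{P_{\theta,j'}}(f)+\Var_{Q_u}(f)\bigr\}+N_2^2|z_1-z_2|^2 .
\end{aligned}
\label{eq:cancel}
\end{equation}
We have $Q_u\le6Q_v$, and~\eqref{eq:density} gives
$P_{\theta,j'}\le C(j'+1)^2Q_u\le\Pi Q_v$. Both variances are therefore at most
$\Pi V(\chi)$.

For the last term, write $z_1-z_2=Q_v[\Delta_\theta(f-Q_vf)]$, where
\[
\Delta_\theta=\frac{dQ_u}{dQ_v}\Bigl(\frac{dP_{\theta,j'}}{dQ_u}-1\Bigr),\qquad
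|\Delta_\theta|\le\Pi .
\]
The first factor depends only on coordinates at levels at most $j'$. The second can
be taken to depend only on coordinates at strict descendants of $u$, and then has
mean zero under $Q_v$. Hence the functions $\Delta_\theta$ belonging to different
nodes $u$ are orthogonal in $L^2(Q_v)$. Given $w$, the counts, and the digits of
$\theta$ beyond $j'$, the node $u$ is uniform over $2^{s-a}$ values. By Bessel's
inequality, the conditional mean of $|z_1-z_2|^2$ is at most
$\Pi2^{a-s}V(\chi)$. Combining this with \eqref{eq:parseval}, \eqref{eq:V},
and~\eqref{eq:cancel}, we obtain, for good $w$,
\begin{equation}
\E\bigl[H^2(\nu^{\Phi(\Xi)},\nu^{\Phi(\Xi')})\mid w,N,N_1,N_2\bigr]
\le\Pi\bigl(N_2+2^{a-s}N_2^2\bigr)\Bigl(\frac{q^{-2a}}{N_1+1}+2^{-h}\Bigr).
\label{eq:cond}
\end{equation}

\para{Step 5: Averaging over the counts.}
Given $N$, the counts $N_1$ and $N_2$ are multinomial with cell probabilities
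$p_1=1-q^a\ge1-q$ and $p_2=q^s$. Shifting indices in the multinomial sum gives
\[
\E\Bigl[\frac{N_2}{N_1+1}\Bigm|N\Bigr]\le\frac{p_2}{p_1},\qquad
\E\Bigl[\frac{N_2(N_2-1)}{N_1+1}\Bigm|N\Bigr]\le\frac{Np_2^2}{p_1}.
\]
Also $\E N=nq^j$, $N_2\le n$, and $2^{a-s}\le1$. By~\eqref{eq:small}, the
expectation of the right side of~\eqref{eq:cond} is at most
\[
\Pi\,q^{-2a}\bigl(q^s+2^a\,nq^jq^{2s}2^{-s}\bigr)+\Pi n^22^{-h}
\le\Pi\Lambda^{4c/d+c-c_0}+\Pi\Lambda^{-c}\le\Pi\Lambda^{-c}.
\]
Adding the probability that $w$ is not good, we conclude from~\eqref{eq:e} that
$e\le\Pi\Lambda^{-c}+(\Pi\Lambda^{-c})^{1/2}$. Since $\Pi\le(c\Lambda)^C$ with $C$
independent of $c$, and $\Lambda\ge2$, a sufficiently large $c=c(d)$ gives
$e\le1/(8\Lambda)$.
\end{proof}

\end{document}
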